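# The Ericson Transition in Deterministic Chaotic Systems: Hyperbolic Surfaces with Funnels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive Ericson fluctuations for a wave equation with no random input, the Laplacian on a non-elementary convex co-compact hyperbolic surface. Only the energy is averaged. For every such surface, every incoming and almost every outgoing direction, we find the exact high-energy distribution of the scattering amplitude, also where the semiclassical sum is not absolutely convergent. This distribution is never Gaussian, although the number of open channels tends to infinity. The limiting cross section $\sigma$ is bounded if the limit set has dimension $\delta<1/2$. If $\delta>1/2$, the logarithm of its tail is asymptotically proportional to $-\sigma^{\delta/(2\delta-1)}$. We then let the openings become small compared with the spectral gap, at energies for which the dwell time is short compared with the Ehrenfest time. For all but a vanishing fraction of outgoing directions, the amplitude converges in finite-dimensional distributions to Ericson's Gaussian process. Its correlation width is the classical escape rate, as Blümel and Smilansky predicted, and agrees asymptotically with the Weisskopf estimate.

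## I. Introduction

When many resonances overlap, a cross section fluctuates with energy like a random function. Ericson [1] predicted that the rescaled amplitude then becomes the centered Gaussian process with

$$
\mathbb E\,\xi(E)\overline{\xi(E')}=\frac{1}{1+i(E-E')},\qquad \mathbb E\,\xi(E)\xi(E')=0, \tag{1}
$$

where $E$ is measured in units of a width $\Gamma$. We call this the Ericson process. In random matrix models, the overlap is measured by

$$
\Xi=\frac{\Gamma}{D}=\frac1{2\pi}\sum_cT_c , \tag{2}
$$

with mean level spacing $D$ and transmission coefficients $T_c$. The second equality is the Weisskopf estimate. The regime $\Xi\gg1$ was treated for random Hamiltonians in [2] and, by supersymmetry, for quantum graphs in [3]. Köhnes, Che, Dietz and Guhr [4] and Köhnes and Guhr [5] recently expanded the exact random matrix distributions in $1/\Xi$. They found the same Gaussian in all three Wigner–Dyson classes.

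These results leave open whether classical chaos itself produces Ericson fluctuations. Blümel and Smilansky [6] argued that it does, with $\Gamma$ equal to the classical escape rate. Their argument rests on the semiclassical sum over scattering paths [7]. That sum converges absolutely only for a thin repeller [8], whereas a long-lived compound system has a thick one.

Rigorous path expansions of scattering states for thin repellers are due to Guillarmou and Naud [9] and Ingremeau [10]. For thick repellers, Dyatlov and Guillarmou [11] and Ingremeau [12] determined semiclassical measures, which are quadratic in the wave and do not give its distribution. Ingremeau and Rivera [13] obtained Gaussian limits for generic evolved Lagrangian states on closed manifolds, taking the semiclassical limit first. We know of no earlier proof of Ericson's law for a deterministic system with a chaotic Hamiltonian flow.

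Here we give one for hyperbolic surfaces with funnels, which are many-channel relatives of Gutzwiller's leaky torus [14].

- Theorem 1 gives the exact high-energy law on every such surface, for every incoming and almost every outgoing direction.
- Theorem 2 gives the Ericson process and the Weisskopf width. It assumes small openings and a dwell time short compared with the Ehrenfest time, and it excludes a vanishing fraction of outgoing directions.
- Theorem 3 describes the transition for the law of Theorem 1. On a fixed surface, $\Xi\to\infty$ never produces the exponential distribution. The deviations are classical quantities.

The main step is to combine the optical theorem with an energy average under which all interference terms are nonnegative. Since the classical paths already exhaust the flux, nothing is left for these terms or for the long paths. Positive definite averages of Dirichlet series are classical [15], as is the passage from independent frequencies to random series [16], which is also used in [13].

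Section II treats a fixed surface and Sec. III the Ericson regime. Section IV discusses the cross section, and Sec. V breaks time-reversal invariance. Constants $C$ and $O(\cdot)$ are absolute unless stated otherwise.

## II. High-energy scattering on a hyperbolic surface

Section II.A sets up the model. In Sec. II.B we prepare the optical theorem and the energy average, which we combine in Sec. II.C. The distribution of the amplitude follows in Sec. II.D.

### A. Scattering amplitude

Throughout, a *surface* is a complete, connected, oriented surface $X=G\backslash\mathbb H$ of curvature $-1$ of the following form. It has a compact core of area $A>0$, bounded by one or more closed geodesics of lengths $\ell_i$. To each of these openings is attached a funnel with metric

$$
dr^2+\cosh^2r\,du^2,\qquad r\ge0,\quad u\in\mathbb R/\ell_i\mathbb Z .
$$

The space of directions $\partial X$ is the union of the circles at $r=\infty$. It has length $\ell=\sum\ell_i$. We put $\rho=2e^{-r}$. The limit set of $G$ has dimension $\delta\in(0,1)$, and the classical escape rate is

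$$
\Gamma=1-\delta .
$$

A *path* $\gamma$ from $x\in\partial X$ to $y\in\partial X$ is a geodesic with these ends that enters the core. Its sojourn time $\tau_\gamma$ is the limit, as $\rho_0\to0$, of its length outside $\{\rho<\rho_0\}$ plus $2\log\rho_0$. Thus $\tau_\gamma$ is at least $\log 4$ plus the length inside the core.

Lift the funnel of $y$ to the upper half-plane by $z=e^u(\tanh r+i/\cosh r)$. Paths then correspond bijectively to the lifts $-e^{v_\gamma}$ of $x$ on the negative axis. The length formula for semicircles gives

$$
e^{-\tau_\gamma}=\frac{q_\gamma}{4\cosh^2\frac{y-v_\gamma}{2}},\qquad q_\gamma=\Big|\frac{dv_\gamma}{dx}\Big| . \tag{3}
$$

Our central object is the path sum

$$
Z(s)=Z(s;x,y)=\sum_\gamma e^{-s\tau_\gamma}, \tag{4}
$$

which is symmetric in $x$ and $y$. The lifts of $\partial X$ fill the negative axis up to the limit set, which has measure zero. Integrating (3) therefore gives classical flux conservation,

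$$
\int_{\partial X}Z(1)\,dx=\int_{\partial X}Z(1)\,dy=1 . \tag{5}
$$

Let $\Delta\ge0$ be the Laplacian and $R(s)=(\Delta-s(1-s))^{-1}$. We use the following standard facts [17, 18].

**(F1)** $R(s)$ continues meromorphically from $\operatorname{Re}s>1/2$ as a map $C_c^\infty(X)\to\rho^sC^\infty(\overline X)$. It has no nonreal poles in $\operatorname{Re}s\ge1/2$.

**(F2)** Like the Poincaré series of $G$, the series (4) has abscissa of convergence $\delta$. For $\operatorname{Re}s>\delta$ it converges uniformly in $x,y$. The spectrum of $\Delta$ consists of $[1/4,\infty)$ and finitely many eigenvalues below $1/4$. Eigenvalues exist exactly if $\delta>1/2$, and the lowest, $\lambda_0=\delta(1-\delta)$, is simple.

**(F3)** Let $s=1/2+ik$ with $k\ne0$ real, and let $\varphi\in C^\infty(\partial X)$. There is a unique solution of $\Delta\Psi=s(1-s)\Psi$ of the form $\Psi=\rho^{1-s}\varphi+\rho^s\varphi'+O(\rho^{3/2})$. The scattering matrix $S(s):\varphi\mapsto\varphi'$ is unitary on $L^2(\partial X)$.

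For $x$ on the $i$th circle, the plane wave on the full cylinder $r\in\mathbb R$ is

$$
\Phi_x=\sum_{n\in\mathbb Z}\Pi(r,u-x+n\ell_i)^s,\qquad \Pi(r,v)=\frac1{2(\cosh r\cosh v-\sinh r)} . \tag{6}
$$

Choose $w_i\ge0$ such that the regions $r\ge-w_i$ of the cylinders embed disjointly in $X$. Until Sec. III one may take $w_i=0$. Let $\chi_1,\chi_2$ be fixed smooth functions of $r+w_i$ that rise from 0 to 1 within $(0,\frac12)$ and $(\frac12,1)$, respectively. With Euler's beta function $\mathrm B$, put

$$
g_x^{(1)}=[\Delta,\chi_1]\Phi_x,\qquad g_y^{(2)}=[\Delta,\chi_2]\Phi_y,\qquad c(s)=\frac1{\mathrm B(\frac12,s-\frac12)} .
$$

The following form of the standard parametrix identities is derived in Appendix A.

**Lemma 1.** *The path sum continues to all nonreal $s$ with $\operatorname{Re}s\ge1/2$ by*

$$
Z(s;x,y)=\frac{c(s)}{2s-1}\int_Xg_y^{(2)}\,R(s)g_x^{(1)} . \tag{7}
$$

*On $\operatorname{Re}s=1/2$, regarding $Z(s)$ as an integral operator, we have*

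$$
S(s)=S_0(s)+c(s)Z(s). \tag{8}
$$

*Here $S_0$ multiplies the partial wave $e^{i\mu u}$, $\mu\in(2\pi/\ell_i)\mathbb Z$, by*

$$
c(s)\int_{\mathbb R}\Big|2\sinh\frac v2\Big|^{-2s}e^{i\mu v}dv=c(s)\frac{\cosh\pi\mu}{\cos\pi s}\,\mathrm B(s+i\mu,s-i\mu), \tag{9}
$$

*where the integral is continued from $0<\operatorname{Re}s<1/2$.*

The operator $S_0$ describes direct reflection inside a funnel. The compound amplitude and the differential cross section are

$$
f(k)=Z(\tfrac12+ik;x,y),\qquad\sigma=|f(k)|^2 .
$$

We have $|c(\frac12+ik)|^2=k\tanh(\pi k)/\pi$. The transmission coefficients, defined as one minus the squared modulus of (9), satisfy

$$
T_\mu=\frac{\sinh^2\pi k}{\sinh^2\pi k+\cosh^2\pi\mu},\qquad\Big|\sum_{\mu\in(2\pi/\ell_i)\mathbb Z}T_\mu-\ell_i|c|^2\Big|\le1 . \tag{10}
$$

The inequality holds because $T_\mu\le1$ decreases in $|\mu|$ and has integral $2k\tanh\pi k$. Thus about $k\ell/\pi$ channels are open, and $\Xi\simeq k\ell/2\pi^2$.

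From now on we write $s=\frac12+\eta+ik$, $\eta_0=\delta/2$ and $s_0=\frac12+\eta_0=1-\Gamma/2$. Self-adjointness gives $\|R(s)\|\le1/(2\eta|k|)$, and the functions $g^{(1)}_x,g^{(2)}_y$ grow at most linearly in $k$. By (7) and (F2) there is a number $\Lambda$, depending only on $X$, such that

$$
|Z(s)|\le\frac{\Lambda|k|}{\eta}\quad(0<\eta\le\eta_0,\ |k|\ge1),\qquad Z(s_0),\ \ell,\ \ell_i^{-1},\ \delta^{-1},\ \Gamma^{-1}\le\Lambda . \tag{11}
$$

### B. Optical theorem and energy average

Fix $x$. We insert (8) into $S^*S=1$ and use $S_0(s)^*=S_0(1-s)$. The operators $Z$, $S_0^*Z$ and $1-S_0^*S_0$ have smooth kernels, which we evaluate at $(x,x)$. After division by $|c|^2$, Eq. (10) gives, for $\eta=0$ and $|k|\ge1$,

$$
\int_{\partial X}|Z(s)|^2dy+2\operatorname{Re}J(s)=1+O\Big(\frac\Lambda{|k|}\Big),\qquad J(s)=\frac{[S_0(1-s)Z(s;x,\cdot)](x)}{c(1-s)} . \tag{12}
$$

The function $J$ is holomorphic near the half-strips $0\le\eta\le\eta_0$, $|k|\ge1$, since $Z$ is smooth in $y$ and (9) is polynomially bounded in $\mu$. For $\eta>0$, the kernel of $S_0(1-s)$ is integrable, and

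$$
J(s)=\int_{\mathbb R}\Big|2\sinh\frac v2\Big|^{-2(1-s)}Z(s;x,x+v)\,dv . \tag{13}
$$

The modulus of the first factor has integral $2\mathrm B(\frac12-\eta,2\eta)\le C(\eta^{-1}+\Gamma^{-1})$. Hence $|J(s)|\le C\Lambda^2|k|\eta^{-2}$, and the integral (13) at $s=s_0$ is at most $C\Lambda^2$.

Fix an even function $W\in C_c^\infty(\mathbb R)$ of integral one which is nonnegative, is positive on $[-3,3]$, and has $\widehat W(v)=\int W(k)e^{-ikv}dk\ge0$. A convolution square will do. Fix also a smooth $\psi$ with $0\le\psi\le1$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. For $K\ge2$ we define

$$
\langle H\rangle_K=\frac1K\int H(\tfrac12+ik)\,W(k/K)\,\psi(k)\,dk . \tag{14}
$$

The next lemma, proved in Appendix B, evaluates this average from the line $\eta=\eta_0$, where path sums converge.

**Lemma 2.** *Let $H$ be holomorphic near the half-strips, with $|H|\le Q|k|\eta^{-2}$. Suppose that on $\eta=\eta_0$*

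$$
H=\int e^{-(\eta_0+ik)v}d\nu(v),\qquad\int e^{-\eta_0v}d|\nu|(v)\le Q .
$$

*Then $\langle H\rangle_K=\int\phi_K\,d\nu+O(Q/K)$, where*

$$
\phi_K(v)=\widehat W(Kv)\,e^{-\eta_0v}\Big(1+\eta_0v+\frac{\eta_0^2v^2}2\Big)\ge0,\qquad\phi_K(0)=1 . \tag{15}
$$

### C. Mean-square convergence of the path sum

For $t\ge0$, let $Z_t$ be the part of (4) with $\tau_\gamma\le t$. By (11) it has at most $\Lambda e^t$ terms, so $|Z_t(s)|\le\Lambda e^t$ for $\operatorname{Re}s\ge0$. On $\eta=0$,

$$
|Z|^2=|Z-Z_t|^2+Z_t(s)Z_t(1-s)+2\operatorname{Re}\big[(Z-Z_t)(s)\,Z_t(1-s)\big].
$$

The last two products, and $J$, satisfy the hypotheses of Lemma 2 with $Q=C\Lambda^2e^{2t}$. On $\eta=\eta_0$, each is a superposition with positive weights of terms $e^{-s\tau-(1-s)\tau'}$. The lemma replaces such a term by

$$
U(\tau,\tau')=e^{-(\tau+\tau')/2}\phi_K(\tau-\tau')\ge0 .
$$

The diagonal terms of $Z_t(s)Z_t(1-s)$ add up to $Z_t(1)$. The interference terms are

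$$
\begin{gathered}
\Sigma_1=\sum_{\substack{\gamma\ne\gamma'\\ \tau_\gamma,\tau_{\gamma'}\le t}}U(\tau_\gamma,\tau_{\gamma'}),\qquad
\Sigma_2=\sum_{\tau_\gamma>t\ge\tau_{\gamma'}}U(\tau_\gamma,\tau_{\gamma'}),\\
\Sigma_3=\int_{\mathbb R}\sum_\gamma U\Big(\tau_\gamma(x,x+v),\,2\log\Big|2\sinh\frac v2\Big|\Big)dv .
\end{gathered} \tag{16}
$$

We now average the quantum flux identity (12) and subtract the classical one (5). This gives

$$
\int_{\partial X}\Big(\langle|Z-Z_t|^2\rangle_K+\Sigma_1+2\Sigma_2\Big)dy+2\Sigma_3=P_{\rm cl}(t)+O\Big(\Lambda^3e^{2t}\,\frac{\log K}K\Big), \tag{17}
$$

where

$$
P_{\rm cl}(t)=\int_{\partial X}\sum_{\tau_\gamma>t}e^{-\tau_\gamma}\,dy\le\Lambda^2e^{-\Gamma t/2}
$$

is the classical survival probability. Every term on the left of (17) is nonnegative, so each is bounded by the right side.

Take $K=2^m$ and $t=t_K=\frac14\log K$. The right side of (17) is then summable in $m$. For almost every $y$, both $\langle|Z-Z_{t_K}|^2\rangle_K$ and $\Sigma_1$ therefore tend to zero. For any fixed $t\le t_K$, Lemma 2 and positivity also give

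$$
\langle|Z_{t_K}-Z_t|^2\rangle_K\le\sum_{\tau_\gamma>t}e^{-\tau_\gamma}+\Sigma_1+O(\Lambda^2K^{-1/2}),
$$

with $\Sigma_1$ taken at $t_K$. For $2^{m-1}<K\le2^m$ and $K\ge2$, the mean of a nonnegative function over $[K,2K]$ is at most $C\langle\cdot\rangle_{2^m}$. Hence, for almost every $y$,

$$
\lim_{t\to\infty}\limsup_{K\to\infty}\frac1K\int_K^{2K}\Big|f(k)-\sum_{\tau_\gamma\le t}e^{-(1/2+ik)\tau_\gamma}\Big|^2dk=0 . \tag{18}
$$

The same holds with the window shifted by a fixed amount.

### D. Distribution of the amplitude

Consider a nontrivial finite integer combination $\Theta(y)=\sum n_\gamma\tau_\gamma$. By (3),

$$
\Theta'(y)=\sum_\gamma n_\gamma\,\frac{e^y-e^{v_\gamma}}{e^y+e^{v_\gamma}} . \tag{19}
$$

The $v_\gamma$ are distinct, so this rational function of $e^y$ has a pole and is not zero. Thus $\Theta$ has only isolated zeros. For all but countably many $y$, the sojourn times are therefore rationally independent.

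By the Kronecker–Weyl theorem, any finitely many phases $e^{-ik\tau_\gamma}$ then become independent and uniform as $K\to\infty$. Equation (18) removes the truncation, both in distribution and in second moments. We have proved the following.

**Theorem 1.** *Let $X$ be any surface and $x$ any direction. For almost every $y$, Eq. (18) holds. For such $y$, with $k$ uniform in $[K,2K]$ and $K\to\infty$, the finite-dimensional distributions and the covariance of $\omega\mapsto f(k+\omega)$ converge to those of*

$$
\zeta(\omega)=\sum_\gamma z_\gamma\,e^{-(1/2+i\omega)\tau_\gamma},\qquad\mathbb E\,\zeta(\omega)\overline{\zeta(0)}=Z(1+i\omega), \tag{20}
$$

*where the $z_\gamma$ are independent and uniform on the unit circle.*

No restriction on $\delta$ and no genericity of $X$ is needed.

## III. Ericson regime

We introduce the small parameter in Sec. III.A and compute the correlation function in Sec. III.B. Section III.C makes the independence of the phases quantitative. The Gaussian process follows in Sec. III.D.

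### A. Small parameter

Assume from now on in this section that all $\ell_i\le1$. Let $a\ge2$ be such that the widths $w_i$ defined by $\ell_i\cosh w_i=a$ are admissible in Sec. II.A. By the collar lemma [19], $a=2$ is always allowed. Let $\lambda_1$ be the second eigenvalue of $\Delta$, or $1/4$ if there is none. We define

$$
\varepsilon=\frac{\ell}{a\lambda_1},\qquad L_i=\log\frac a{\ell_i},\qquad t_{\rm d}=\frac1\Gamma+\max_iL_i . \tag{21}
$$

The parameter $\varepsilon$ compares escape with mixing. Up to a bounded amount, $L_i$ is the time of flight through a collar, and $t_{\rm d}$ measures the total dwell time. The Ehrenfest time at wave number $K$ is of order $\log K$.

A surface has at most $A/2\pi$ eigenvalues below $1/4$ [20]. Every sphere with three funnels and every torus with one funnel thus has $\lambda_1=1/4$, and $a=2$ gives $\varepsilon=2\ell$. These provide explicit families with $\varepsilon\to0$. Our estimates are uniform in the topology.

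Below, $\varepsilon$ is smaller than a suitable absolute constant, and $x,y$ lie on the circles $i,j$.

### B. Lorentzian and Weisskopf width

The annulus $-w_i\le r\le-w_i+1$ lies in $r<0$ and has area at most $a$. There,

$$
e^{sL_i}\Phi_x=\Big(\frac{\cosh w_i}{\cosh r}\Big)^{s}\sum_n\big(2\cosh(u-x+n\ell_i)+2|\tanh r|\big)^{-s}.
$$

For $\frac12\le\operatorname{Re}s\le1$, this function, its $r$-derivative and their $s$-derivatives are $O(|s|/\ell_i)$. Hence $\tilde g_x=e^{(s-1)L_i}g_x$ satisfies, for either cutoff,

$$
\|\tilde g_x\|_{L^2}+\|\partial_s\tilde g_x\|_{L^2}\le C|s|\,a^{-1/2} . \tag{22}
$$

Put $s=1+i\omega$ with $|\omega|\le1$. Then $R(s)=(\Delta+i\omega-\omega^2)^{-1}$, and $|\lambda+i\omega-\omega^2|\ge\max(|\omega|,\lambda/2)$ for $\lambda>0$. The spectrum in $[\lambda_1,\infty)$ thus contributes $O(1/a\lambda_1)$ to (7). For small $\varepsilon$ this alone cannot satisfy (5), so the eigenvalue $\lambda_0$ exists.

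In the contribution of $\lambda_0$, we may set $\omega=0$ in $\tilde g_x$, $\tilde g_y$ and $c(s)/(2s-1)$, and drop $\omega^2$ in the denominator. By (22), the error is $O(1/a)$. We obtain

$$
e^{i\omega(L_i+L_j)}Z(1+i\omega)=\frac{F_1(x)F_2(y)}{\lambda_0+i\omega}+O\Big(\frac\varepsilon\ell\Big),\qquad F_1,F_2=O(a^{-1/2}). \tag{23}
$$

As in Hauser–Feshbach theory, flux conservation now fixes the numerator. By (5), the integrals of $F_1F_2/\lambda_0$ over $x$ and over $y$ are both $1+O(\varepsilon)$. A function of product form equals the product of these two integrals divided by its double integral. Therefore

$$
F_1(x)F_2(y)=\frac{\lambda_0}{\ell}\,\big(1+O(\varepsilon)\big).
$$

In particular $\lambda_0=O(\ell/a)=O(\varepsilon)$. Since $\lambda_0=\Gamma(1-\Gamma)$ and $\Gamma<1/2$, we find, uniformly in $x$, $y$ and $|\omega|\le1$,

$$
\ell\,e^{i\omega(L_i+L_j)}Z(1+i\omega)=\frac{\Gamma}{\Gamma+i\omega}+O(\varepsilon). \tag{24}
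$$

To compute $\Gamma$, let $h=1-\chi_1\,(\frac12+\frac1\pi\arctan\sinh r)$ on each region $r\ge-w_i$, and $h=1$ elsewhere. The function $\arctan\sinh r$ is harmonic. Hence $\Delta h$ is supported on the annuli, where it is $O(\ell_i/a)$. Direct integration gives

$$
\|\nabla h\|^2=\frac\ell\pi\big(1+O(\varepsilon)\big),\qquad\|\Delta h\|^2\le\frac{C\ell^2}a,\qquad\|h\|^2=A+O\Big(\sum_i\ell_iw_i\Big).
$$

By the spectral theorem,

$$
0\le\|\nabla h\|^2-\lambda_0\|h\|^2\le\|\Delta h\|^2/\lambda_1\le C\ell\varepsilon .
$$

Each collar $-w_i\le r\le0$ has area at least $a/2$, while $\ell_iw_i\le Ca\,\varepsilon\log(1/\varepsilon)$. It follows that

$$
\Gamma=\frac{\ell}{\pi A}\Big(1+O\big(\varepsilon\log\tfrac1\varepsilon\big)\Big). \tag{25}
$$

Eigenvalue asymptotics of this type are known for pinched closed surfaces [21]. Weyl's law gives $D=2\pi/Ak$ for the closed core, so $\ell/\pi A\simeq D\,\Xi$. Thus (25) is the Weisskopf estimate (2).

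Finally, $\lambda_0-s_0(1-s_0)\ge\Gamma/4$. Equations (7) and (22) then show that (11) holds with $\Lambda=Ce^{2t_{\rm d}}$.

### C. Independence of the phases at finite energy

Consider a sequence of surfaces, directions $x$ and wave numbers $K$ with

$$
\varepsilon\to0,\qquad t_{\rm d}/\log K\to0 . \tag{26}
$$

Put $t=(t_{\rm d}\log K)^{1/2}$. Then $t/t_{\rm d}\to\infty$, $e^t=K^{o(1)}$, and eventually $\Lambda\le e^t$.

Fix an integer $m\ge1$, and let $C_m$ denote constants depending only on $m$. We show that, outside a fraction $e^{C_mt}K^{-1/(4m)}$ of the directions $y$,

$$
\Big|\sum_{\tau_\gamma\le t}n_\gamma\tau_\gamma\Big|>K^{-1/2}\qquad\text{for all integers }n_\gamma\text{ with }0<\sum|n_\gamma|\le m . \tag{27}
$$

It suffices to treat one circle, $0\le y<\ell_j$. By (3) and symmetry, $|\partial_y\tau_\gamma|\le1$ and $|\partial_x\tau_\gamma|\le1$. Every path that occurs in (27) for some $y$ thus has $\tau_\gamma\le t+1$ on the whole interval. There are at most $e^{2t+1}$ such paths.

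We first locate the poles in (19). Evaluating (3) at $y=v_\gamma$, where the sojourn time is still at least $\log4$, gives $q_\gamma\le1$. Therefore $|v_\gamma|\le t+2$. Next, let $x$ move over an open arc of length $\ell_i$ centered at its original position. The lifted arc through $v_\gamma$ contains no other lift of the center, and $q_\gamma\ge e^{-t-2}$ along it. Distinct paths thus satisfy

$$
|v_\gamma-v_{\gamma'}|\ge\tfrac12\ell_ie^{-t-2}\ge e^{-3t}.
$$

Write (19) as $p(e^y)/\prod(e^y+e^{v_\gamma})$, with the product over $n_\gamma\neq0$ and $p$ a polynomial of degree at most $m$. For any such $\gamma$,

$$
|p(-e^{v_\gamma})|=2|n_\gamma|e^{v_\gamma}\prod_{\gamma'\ne\gamma}|e^{v_{\gamma'}}-e^{v_\gamma}|\ge e^{-C_mt}.
$$

So some coefficient of $p$ has modulus at least $e^{-C_mt}$. If $|p|\le\beta$ on a subset of $[1,e]$ of measure $b$, Lagrange interpolation at $m+1$ well separated points of that subset bounds all coefficients by $C_m\beta b^{-m}$. It follows that $|\Theta'|\le K^{-1/4}$ only on a set of measure at most $e^{C_mt}K^{-1/(4m)}$.

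The complement of this set consists of at most $2m+1$ intervals. On each of them, $|\Theta|\le K^{-1/2}$ only on a set of measure at most $2K^{-1/4}$. Summing over the at most $e^{C_mt}$ combinations and dividing by $\ell_j\ge e^{-t}$ proves (27).

### D. Derivation of the universal Gaussian

We rescale the amplitude and remove the time of flight through the collars:

$$
\xi(E)=\sqrt\ell\;e^{i\Gamma E(L_i+L_j)}f(k+\Gamma E). \tag{28}
$$

Let $\xi_t$ be the same expression with $Z_t$ in place of $Z$. There are three steps.

*First, $\xi$ is close to $\xi_t$.* Place the mass $\ell e^{-\tau_\gamma}$ at the point $\Gamma(\tau_\gamma-L_i-L_j)$. By (24) and Lévy's continuity theorem, these measures converge to the exponential distribution along every choice of $x,y$. Since $\Gamma(t-L_i-L_j)\to\infty$, the mass of the paths with $\tau_\gamma>t$ tends to zero uniformly in $x,y$. Hence $P_{\rm cl}(t)\to0$.

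The error in (17) is $K^{-1+o(1)}$. By Markov's inequality, $\ell\langle|Z-Z_t|^2\rangle_K\to0$ uniformly outside a vanishing fraction of the directions $y$. For the remaining $y$ and fixed $E$, the difference $\xi(E)-\xi_t(E)$ tends to zero in mean square over $k\in[K,2K]$.

*Second, the phases may be treated as independent.* A mixed moment of order at most $m$ of values of $\xi_t$ and their conjugates is a sum of at most $e^{C_mt}$ terms. Each contains the mean of $e^{-ik\Theta}$ for an integer combination $\Theta$. If the combination is nontrivial, (27) bounds this mean by $2K^{-1/2}$.

Up to $e^{C_mt}K^{-1/2}=o(1)$, the moment is therefore unchanged when the $e^{-ik\tau_\gamma}$ are replaced by independent uniform phases. If $m$ tends to infinity slowly enough along the sequence, this holds for all moments, and the excluded fraction of directions still vanishes.

*Third, the sum with independent phases is asymptotically Gaussian.* Every path crosses a collar, so

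$$
\ell e^{-\tau_\gamma}\le\ell e^{-L_i}\le\varepsilon .
$$

The summands are uniformly small, and their total covariance tends to (1) by (24) and the first step. Lindeberg's theorem applies, and Hoeffding's inequality gives convergence of all moments. Since a Gaussian law is determined by its moments, we arrive at our main result.

**Theorem 2.** *Consider surfaces with all $\ell_i\le1$, and wave numbers $K$, that satisfy (26). Then the classical escape rate obeys the Weisskopf formula (25). For any incoming directions $x$, there are sets $Y\subset\partial X$ with $|Y|/\ell\to1$ and the following property. For any $y\in Y$ and $k$ uniform in $[K,2K]$, the finite-dimensional distributions and the covariance of (28) converge to those of the Ericson process (1). In particular, $\ell\sigma$ becomes exponentially distributed with mean one.*

For the torus with one funnel, (26) reads simply $\ell\to0$ and $\ell\log K\to\infty$.

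The estimate in Sec. III.C is unaffected if a constant is added to $\Theta$. By Fubini's theorem, the proof thus extends to any fixed number of pairs $(x_b,y_b)$. Outside a vanishing fraction of the tuples $(y_b)$, the amplitudes converge to independent Ericson processes.

## IV. Cross-section distribution

We return to an arbitrary fixed surface and study the limiting cross section $\sigma=|\zeta(0)|^2$ of Theorem 1. Section IV.A treats the bulk of its distribution and Sec. IV.B the tail.

### A. Subleading-order correction

Put

$$
\tilde\sigma=\frac\sigma{Z(1)},\qquad p_\gamma=\frac{e^{-\tau_\gamma}}{Z(1)},\qquad\kappa=\sum_\gamma p_\gamma^2=\frac{Z(2)}{Z(1)^2}>0 .
$$

Thus $1/\kappa$ is the effective number of classical paths. In the regime of Sec. III, $\kappa=O(\varepsilon)$. From (20) we have $\mathbb E\tilde\sigma=1$ and $\mathbb E\tilde\sigma^2=2-\kappa$. The bivariate characteristic function of the normalized amplitude is radial and equals

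$$
\widehat P(\theta)=\prod_\gamma J_0(\theta\sqrt{p_\gamma}). \tag{29}
$$

Let $\kappa$ be small. We have $p_\gamma\le\sqrt\kappa$, and $\log J_0(v)=-v^2/4-v^4/64+O(v^6)$ for $|v|\le1$. Hence, for $\theta\le\kappa^{-1/4}$,

$$
\widehat P(\theta)=e^{-\theta^2/4}\Big(1-\frac{\kappa\theta^4}{64}+O\big(\kappa^{3/2}\theta^6+\kappa^2\theta^8\big)\Big).
$$

For larger $\theta$ we use $|J_0(v)|\le(1+c_0v^2)^{-1/4}$, valid for some $c_0>0$. By concavity of the logarithm,

$$
|\widehat P(\theta)|\le(1+c_0\sqrt\kappa\,\theta^2)^{-1/(4\sqrt\kappa)} .
$$

The range $\theta>\kappa^{-1/4}$ thus contributes less than any power of $\kappa$ to the density

$$
p(\tilde\sigma)=\frac12\int_0^\infty\widehat P(\theta)J_0(\theta\sqrt{\tilde\sigma})\,\theta\,d\theta .
$$

Carrying out the Gaussian integrals, we find, uniformly in $\tilde\sigma$,

$$
p(\tilde\sigma)=e^{-\tilde\sigma}\Big(1-\frac\kappa4\big(2-4\tilde\sigma+\tilde\sigma^2\big)\Big)+O(\kappa^{3/2}). \tag{30}
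$$

The same Laguerre polynomial occurs in [5] with a coefficient of order $1/\Xi$. Here its coefficient is classical and survives the limit $\Xi\to\infty$.

### B. Large cross sections

If $\delta<1/2$, the series (20) converges absolutely, and $\sigma$ has essential supremum $Z(\frac12)^2$.

Let $\delta>1/2$. By (7) and (F2), $Z$ is holomorphic on $\operatorname{Re}s\ge\delta$ except for at most a simple pole at $\delta$. By Landau's theorem on series with positive terms, the pole is present. Denote its residue by $b=b(x,y)>0$. The Wiener–Ikehara theorem gives

$$
N(t)=\#\{\gamma:\tau_\gamma\le t\}\sim\frac b\delta\,e^{\delta t}.
$$

With the modified Bessel functions $I_0,I_1$, dominated convergence yields, as $\theta\to\infty$,

$$
\log\mathbb E\,e^{\theta\operatorname{Re}\zeta(0)}=\sum_\gamma\log I_0(\theta e^{-\tau_\gamma/2})=\int_0^\infty\frac{I_1(v)}{I_0(v)}N\Big(2\log\frac\theta v\Big)dv\sim\frac{b\,\mathcal I_\delta}\delta\,\theta^{2\delta},
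$$

where

$$
\mathcal I_\delta=\int_0^\infty\frac{I_1(v)}{I_0(v)}\,v^{-2\delta}\,dv
$$

is finite because $\frac12<\delta<1$.

We apply the Gärtner–Ellis theorem [22] to $\operatorname{Re}\zeta(0)/\varrho$ at speed $\varrho^{2\delta/(2\delta-1)}$, with $\varrho\to\infty$. The limiting logarithmic moment generating function $(b\mathcal I_\delta/\delta)|\theta|^{2\delta}$ is finite and differentiable, so the rate is its Legendre transform. By rotation invariance, for $0<\alpha<\pi/2$,

$$
\operatorname{Prob}(\operatorname{Re}\zeta(0)>\varrho)\le\operatorname{Prob}(|\zeta(0)|>\varrho)\le\frac\pi\alpha\operatorname{Prob}(\operatorname{Re}\zeta(0)>\varrho\cos\alpha).
$$

Hence $|\zeta(0)|$ has the same rate, and

$$
-\log\operatorname{Prob}(\sigma>\sigma_0)\sim\frac{2\delta-1}{2\delta}\Big(\frac{\sigma_0^{\,\delta}}{2b\,\mathcal I_\delta}\Big)^{1/(2\delta-1)},\qquad\sigma_0\to\infty . \tag{31}
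$$

General tail bounds for such random series are given in [23]. We collect the results.

**Theorem 3.** *For any surface and directions as in Theorem 1, the limiting cross section satisfies $\mathbb E\tilde\sigma^2=2-\kappa<2$, so it is not exponentially distributed. For $\kappa$ below an absolute constant, its density is (30). It is bounded if $\delta<1/2$ and has the tail (31) if $\delta>1/2$.*

The exponent $\delta/(2\delta-1)$ falls from infinity to Ericson's value one as $\delta$ rises from $1/2$ to one. In this range, the tail of the distribution determines the dimension $1+2\delta$ of the classical repeller.

## V. Synopsis of the orthogonal and unitary cases

So far the system has been time-reversal invariant. We now thread Aharonov–Bohm fluxes through the handles of $X$. That is, we replace $\Delta$ by $(d+i\alpha)^*(d+i\alpha)$, where $\alpha$ is a real closed one-form that vanishes on the regions $r\ge-w_i$. This is the Laplacian twisted by a unitary character, for which (F1) and (F3) remain true [24].

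Appendix A applies as before, with each path multiplied by a phase that is independent of $s$. The first bound in (11) used only self-adjointness and persists. Identity (17) then holds with the same right side, but the terms in (16) acquire phases, and real parts are taken.

The new interference terms are bounded in modulus by the old ones, which (17) already controls. Hence

$$
\int_{\partial X}\langle|Z-Z_t|^2\rangle_K\,dy\le2P_{\rm cl}(t)+O\Big(\Lambda^3e^{2t}\,\frac{\log K}K\Big)
$$

for the twisted sums. This bound and the bound on $\Sigma_1$ are all that Secs. II.C and III.D take from (17). The flux phases are absorbed into the uniform variables $z_\gamma$.

**Corollary.** *Theorems 1–3 hold for the amplitude with any such fluxes. The limiting laws, and the parameters in their statements, are those of the surface without flux.*

In [4, 5], the symmetry classes share the leading Gaussian and differ at order $1/\Xi$. Here the whole high-energy law, including its non-Gaussian part, is the same with and without time-reversal invariance.

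## VI. Conclusion

On hyperbolic surfaces with funnels, unitarity and positivity give the semiclassical path sum a meaning in mean square, for almost all outgoing directions and for any thickness of the repeller. For small openings and dwell times well below the Ehrenfest time, this proves Ericson's Gaussian law with the Blümel–Smilansky width. At high energy, the transition is governed by the number of contributing paths and the dimension of the repeller.

Several questions remain open. Our method does not reach dwell times beyond the Ehrenfest time, where the $1/\Xi$ corrections of [4, 5] are expected to apply. The excluded directions may contain exact backscattering, so we do not obtain the elastic enhancement factor. We prove convergence of distributions and covariances, but not of higher moments of the amplitude. Finally, the exact positivity in (16) uses constant curvature.

## Appendix

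### A — Resolvent representation of the amplitude

We prove Lemma 1. From (6),

$$
\Pi(r,v)^{-1}=\frac4\rho\sinh^2\frac v2+\rho\cosh^2\frac v2,\qquad\Pi(-r,v)^{-1}=\frac4\rho\cosh^2\frac v2+\rho\sinh^2\frac v2 . \tag{32}
$$

Let $\operatorname{Re}s>\max(\delta,\frac12)$. Sum the $s$th powers of the Poisson kernels at all lifts of $x$, each normalized with respect to the coordinate $x$. This gives the Eisenstein series $\mathcal E_x$, which solves $\Delta\mathcal E_x=s(1-s)\mathcal E_x$. In the funnel of $x$, the lifts on the positive axis contribute $\Phi_x$. Far out in any funnel, therefore,

$$
\Psi_x:=\mathcal E_x-\chi_1\Phi_x=\sum_\gamma\big(q_\gamma\,\Pi(-r,u-v_\gamma)\big)^s .
$$

By (3) and (32), $\rho^{-s}\Psi_x$ is bounded and tends to $Z(s;x,y)$ at the boundary point $y$. In particular $\Psi_x\in L^2$, so $\Psi_x=-R(s)g_x^{(1)}$.

Let $R_{\rm cyl}$ be the resolvent of the cylinder belonging to $y$. Since $\chi_2$ vanishes on the support of $g_x^{(1)}$,

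$$
\chi_2\Psi_x=R_{\rm cyl}(s)[\Delta,\chi_2]\Psi_x .
$$

At large distance $d$, the Green function of $\mathbb H$ is asymptotic to $c(s)e^{-sd}/(2s-1)$. Summing over images gives, for $\operatorname{Re}s>0$,

$$
\rho^{-s}R_{\rm cyl}(s;z,\cdot)\to\frac{c(s)}{2s-1}\,\Phi_y\qquad\text{as }z\to y .
$$

The operator $[\Delta,\chi_2]$ is antisymmetric, so integration by parts gives (7). By (F1), these identities extend to nonreal $s$ with $\operatorname{Re}s\ge\frac12$, with $\Psi_x$ defined as $-R(s)g_x^{(1)}$.

Now let $\varphi=e^{i\mu u}$ on one circle. Then

$$
c(s)\int\Phi_x\,\varphi(x)\,dx=e^{i\mu u}\,c(s)\int_{\mathbb R}\Pi(r,v)^se^{i\mu v}dv .
$$

The radial factor solves an ordinary differential equation with a regular singular point at $\rho=0$. It is a combination of solutions $\rho^{1-s}(1+O(\rho^2))$ and $\rho^s(1+O(\rho^2))$, with coefficients meromorphic in $s$.

For $\operatorname{Re}s>\frac12$, the substitution $v=\rho v'$ in (32) shows that the first coefficient is $c(s)\int(1+v'^2)^{-s}dv'=1$. For $0<\operatorname{Re}s<\frac12$, dominated convergence shows that the second is the left side of (9). The integral there equals

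$$
\mathrm B(s+i\mu,1-2s)+\mathrm B(s-i\mu,1-2s),
$$

and the reflection formula gives the right side of (9). Thus $c(s)\int(\chi_1\Phi_x+\Psi_x)\varphi(x)\,dx$ is the solution in (F3), which proves (8). ∎

### B — Evaluation of the energy average

We prove Lemma 2. Put $w(k)=K^{-1}W(k/K)\psi(k)$ and

$$
M(\eta)=\int H(\tfrac12+\eta+ik)\,w(k)\,dk .
$$

By the Cauchy–Riemann equations, $M^{(j)}(\eta)=\int H\,(i\partial_k)^jw\,dk$. Taylor's formula at $\eta_0$ reads

$$
\langle H\rangle_K=M(0)=\sum_{j=0}^2\frac{(-\eta_0)^j}{j!}M^{(j)}(\eta_0)-\frac12\int_0^{\eta_0}\eta^2M'''(\eta)\,d\eta .
$$

The factor $\eta^2$ cancels the singularity in the bound on $H$. The remainder is therefore at most $CQ\int|k|\,|w'''|\,dk=O(Q/K)$.

On $\eta=\eta_0$, the integral representation defines $H$ for all real $k$, with $|H|\le Q$. Dropping $\psi$ in the three main terms thus costs $O(Q/K)$. Finally,

$$
\int e^{-ikv}(i\partial_k)^j\big[K^{-1}W(k/K)\big]dk=(-v)^j\,\widehat W(Kv),
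$$

and Fubini's theorem gives (15). Positivity follows from $1+v+v^2/2>0$. ∎
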